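# Sharp Scaling of the Optimal Uniform Reserve in Risk Limiting Dispatch

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In data-driven risk limiting dispatch (RLD) with uniform reserve, the system operator adds a common reserve to the forecast at every bus and learns it from data. Existing guarantees compare the learned reserve with the best one, but do not say how large the best reserve or its cost is. We answer this question, up to constant factors, for an $N$-bus square grid with DC power flow, line capacity $f$, and short-range Gaussian forecast errors of size $\sigma$. The cost of uncertainty per bus has order $\sigma N^{-1/2}+\sigma(f/\sigma)^{-3/4}\exp(-\sqrt{2\pi}f/\sigma)$, and so does the optimal reserve when lost load is sufficiently expensive. Affine redispatch rules miss this order by an unbounded factor. We also show that, on a large grid, one day of data suffices to learn a reserve with small relative excess cost.**

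## I. Introduction

A power system with substantial renewable generation has two protections against forecast errors:

- *reserve*, which is generation purchased in advance beyond the forecast, and
- *pooling*, in which the network carries a surplus at one bus to a deficit at another.

The more the network can pool, the less reserve each bus needs. With unlimited line capacities and independent errors, the reserve per bus decays like $N^{-1/2}$ in the number of buses. With finite capacities, the benefit of size may run out.

Qin, Poolla and Varaiya [1] formulated network RLD with a *uniform reserve* as a learning problem, and bounded the additive excess cost of the learned reserve over the best one. Whether such a bound is small depends on the benchmark. If the network pools well, the entire cost of uncertainty can be far below the additive error. This leads us to ask how large the optimal uniform reserve and its cost are, as functions of the size and capacity of the grid.

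In this paper, we answer the question for the square grid, where a uniform reserve is optimal among all dispatch rules. Pooling stops at a length of order $(f/\sigma)^{3/4}\exp(\sqrt{2\pi}f/\sigma)$. The power $3/4$ has the same origin as the logarithmic correction for the maximum of branching Brownian motion.

### A. Contribution and paper organization

After formulating the problem (Section II), we make three contributions. First, we construct a nonlinear redispatch that balances errors one spatial scale at a time and never violates a line limit (Section III). Second, we show that it is optimal up to a constant factor. This determines the optimal cost and reserve, and proves that affine redispatch is not of optimal order (Section IV). Third, we give a relative-error guarantee for the learned reserve, with a sample size that decreases as the grid grows (Section V). Proofs are in the appendices.

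### B. Literature

RLD was introduced in [2]. Zhang, Rajagopal and Tse [3] study its integration cost on a fixed network with small errors, where an uncongested network acts as a single bus. Corollary 1 below locates the limit of that reduction on a growing grid. Chen and Qin [4] extend the learning guarantees of [1] to vector decisions.

The closest work is that of Kanoria, Montanari, Tse and Zhang [5], who study shortfall plus line overload on lattices. For the two-dimensional grid without storage or over-provisioning, they find a cost exponentially small in $f/\sigma$. Their characterization neglects logarithmic factors, including in the exponent, and its lower bound rests on a conjecture. A variance calculation for their linear controller already gives the rate $\sqrt{2\pi}$ on the achievability side, when overloads are allowed. We add an unconditional matching lower bound, the exact polynomial factor, hard line limits and the order of the reserve. Affine redispatch is also standard in chance-constrained dispatch [6].

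Without Kirchhoff's voltage law, the real-time problem becomes a minimum cut problem, equivalent to the zero-temperature random field Ising model. Its correlation length is $\exp(\Theta((f/\sigma)^{4/3}))$ [7], much larger than the length found here.

Several of our tools are borrowed. Logarithmic barriers and truncated second moments come from the study of branching Brownian motion and the Gaussian free field [8]–[10]. Energy estimates for the high points of such fields appear in [11]. Decomposing a covariance into finite-range pieces by polynomials of the Laplacian follows [12].

## II. Formulation

### A. Notations

The buses form the torus $\mathbb T=(\mathbb Z/M\mathbb Z)^2$, with $M\ge3$ and $N=M^2$. We identify vectors in $\mathbb R^{\mathbb T}$ with periodic functions on $\mathbb Z^2$, and write $|\cdot|$ for the Euclidean norm. Let
$$\nabla_i\theta(x)=\theta(x+e_i)-\theta(x),\qquad B\theta(x)=\sum_{|y-x|=1}(\theta(x)-\theta(y)).$$
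A *difference of order $s$* is a product of $s$ operators from $\{\nabla_1,\nabla_2\}$.

We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. The constant $C$ may change between occurrences. Constants depend only on the function $\Gamma$ below, except that bounds on $J^\star$, $\Delta^\star$ and the sample size may also depend on the prices.

### B. Risk limiting dispatch with uniform reserve

Neighboring buses are joined by lines of unit susceptance and capacity $f$. The injection region is
$$\mathcal P=\{B\theta:\|\nabla\theta\|_\infty\le f\}.$$
With prices $0<\alpha<\beta$ at all buses, the cost in [1] of dispatch $u$ under net demand $d$ is
$$c(u,d)=\min_g\{\alpha\mathbf 1^\top u+\beta\mathbf 1^\top(g)_+ : g+u-d\in\mathcal P\}.$$
The operator observes features that include a forecast $\widehat d$, and the net demand is $D=\widehat d+\xi$. In place of the bounded demand of [1], we assume the following.

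**A1** The error $\xi$ is independent of the features. It is centered Gaussian, with $\operatorname{Cov}(\xi(x),\xi(y))=\sigma^2\sum_{z\equiv x-y\ (\mathrm{mod}\ M)}\Gamma(z)$.

**A2** The function $\Gamma:\mathbb Z^2\to\mathbb R$ is finitely supported, positive semidefinite and invariant under quarter turns, and $\sum_z\Gamma(z)=1$.

Independent errors of variance $\sigma^2$ are a special case.

An operator who knew $D$ would pay $\alpha\mathbf 1^\top D$. The *integration cost* is the expected additional cost per bus. For the uniform reserve rule $u=\widehat d+\Delta\mathbf 1$, it equals
$$J(\Delta)=\alpha\Delta+\beta U(\Delta),\qquad U(\Delta)=\frac1N\,\mathbb E\min_{\|\nabla\theta\|_\infty\le f}\mathbf 1^\top(\xi-\Delta\mathbf 1-B\theta)_+ .\tag{1}$$
The expected shortfall $U$ is convex, nonincreasing and 1-Lipschitz. Since $U(\Delta)\ge(-\Delta)_+$,
$$J(\Delta)\ge\min\{\alpha,\beta-\alpha\}\,|\Delta|.\tag{2}$$
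Let $J^\star$ be the minimum of $J$, and let $\Delta^\star$ be any minimizer.

Given the features, the integration cost of an arbitrary dispatch is a convex function of $u-\widehat d$ that is invariant under translations of the torus. Averaging over translations therefore cannot increase it. Hence $J^\star$ is also the optimum over all dispatch rules.

## III. Redispatch algorithm

To bound (1) from above we construct feasible angles $\theta$. The construction may use auxiliary randomness, because the minimum in (1) is taken separately for each $\xi$. By scaling, we take $\sigma=1$ in this section, in Section IV-C and in the appendices. Put $\gamma=\sqrt{8\pi}$.

*1) Separating the scales:* We split the error into a small remainder and $m$ layers, with length scales $r_j=2^{m-j}$.

**Lemma 1:** There are constants $C_0$ and $\rho\ge4$ such that, for $m\ge1$ and $M\ge C_02^m$, we may write
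$$\xi=\zeta+B(\eta_1+\dots+\eta_m),$$
where the fields on the right are independent, stationary, centered Gaussian, and satisfy the following.

1. $\operatorname{Var}\zeta(x)\lesssim4^{-m}$, and differences of $\eta_j$ of order $s\in\{0,1,2\}$ have variance $\lesssim r_j^{2-2s}$.
2. Values of $\nabla\eta_j$ at torus distance greater than $\rho r_j$ are uncorrelated.
3. For $i=1,2$, $\operatorname{Var}(\gamma\nabla_i\eta_j(x))=t_j-t_{j-1}\asymp1$, where $t_0=0$ and $t_j=2j\log2+O(1)$.

Let $T=t_m$, and call $[t_{j-1},t_j]$ *stage $j$*. We reveal the layers through a continuous process $\Theta(t)\in\mathbb R^{\mathbb T}$ with independent increments, $\Theta(0)=0$, and filtration $\mathcal F_t$. During stage $j$ it is a vector Brownian motion with total increment $\gamma\eta_j$. Each flow $\nabla_i\Theta(t,x)$ is then a standard Brownian motion, and
$$\xi=\zeta+\gamma^{-1}B\Theta(T).\tag{3}$$

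*2) Switching off a layer locally:* Near a heavily loaded line, we stop sending the current layer through the network. The next lemma shows that this can be done without raising the flow variance on any other line.

**Lemma 2:** There is a constant $R$ such that, for each $j$ and each set $A$ of buses, some $\chi:\mathbb T\to[0,1]$ has the following properties. It vanishes on $A$ and equals one at distance greater than $Rr_j$ from $A$. Its differences of order $s\le2$ are $O(r_j^{-s})$. For all $x$ and $i$,
$$\operatorname{Var}\nabla_i(\chi\eta_j)(x)\le\operatorname{Var}\nabla_i\eta_j(x).$$

*3) Locking lines at a barrier:* Given a headroom $a\ge1$, define the increasing barrier
$$b(t)=a+t-\ell(t),\qquad \ell(t)=\frac32\log\frac{T+2}{T+2-t}.$$
Starting from $\vartheta(0)=0$, let
$$d\vartheta(t,x)=\chi_t(x)\,d\Theta(t,x).\tag{4}$$
A line is *locked* when its flow $|\nabla_i\vartheta(t,x)|$ reaches $b(t)$, and it stays locked until the current stage ends. The function $\chi_t$ is the cutoff of Lemma 2 for the endpoints of the locked lines. It changes at finitely many stopping times, so (4) is well defined. The output is $\theta=\vartheta(T)/\gamma$.

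The flow on a locked line is constant. Consequently each signed flow $Z=\pm\nabla_i\vartheta(\cdot,x)$ is a continuous martingale with
$$Z(0)=0,\qquad d\langle Z\rangle_t\le dt,\qquad Z(t)\le b(t)\ \text{ on }[0,T].\tag{5}$$

## IV. Performance

### A. Preliminaries

Define the *pooling length* $\Lambda$ and the scale $\kappa$ by
$$\Lambda=\Big(\frac f\sigma\Big)^{3/4}\exp\Big(\sqrt{2\pi}\,\frac f\sigma\Big),\qquad \kappa=\sigma\Big(\frac1{\sqrt N}+\frac1\Lambda\Big).$$
Nonconstant Gaussian flows cannot obey hard limits. To compare with affine rules, we therefore also allow overloads at a linear charge, as in [5]. For any redispatch rule $\theta=\theta(\xi)$, let
$$V(\theta)=\frac1N\,\mathbb E\Big[\|\xi-B\theta\|_1+\sum_{x,i}\big(|\nabla_i\theta(x)|-f\big)_+\Big].$$
Since $(g)_+=(|g|+g)/2$, the minimum of $V$ over rules that obey the line limits is $2U(0)$.

### B. Main results

**Theorem 1 (Optimal cost and reserve):** For all $M\ge3$ and $f\ge\sigma$,
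$$J^\star\asymp\kappa,\qquad |\Delta^\star|\lesssim\kappa .$$
Moreover, there is a constant $K$, depending only on $\Gamma$, such that $\Delta^\star\asymp\kappa$ whenever $\beta\ge K\alpha$.

Up to constants, a grid with fewer than $\Lambda^2$ buses thus costs as much as it would without line limits. A larger grid costs as much as a collection of isolated, uncongested areas of $\Lambda^2$ buses each. Solving $\Lambda\asymp\sqrt N$ for $f$ gives the capacity needed for full pooling, to within $O(\sigma)$.

**Corollary 1:** Let $N\to\infty$ with $f=f(N)\ge\sigma$. Then $J^\star$ stays within a bounded factor of its value without line limits if and only if
$$\frac f\sigma\ \ge\ \frac{\log N-\frac32\log\log N}{\sqrt{8\pi}}-O(1).$$

Allowing overloads does not change the optimal order, but restricting to affine redispatch does.

**Theorem 2 (Affine redispatch):** For all $M\ge3$ and $f\ge\sigma$, we have $\inf_\theta V(\theta)\asymp\kappa$. Every affine rule satisfies
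$$V(\theta)\gtrsim\sqrt{f/\sigma}\ \frac\sigma\Lambda .$$

When $N\ge\Lambda^2$, affine rules therefore lose a factor of order at least $\sqrt{f/\sigma}$. This factor is not visible at the precision of [5].

### C. The critical flow

Both theorems rest on comparing $\gamma f$ with the level
$$\mu_m=T-\tfrac32\log T .$$
If the capacity is above this level, the network can carry all $m$ layers with small corrections.

**Proposition 1:** Suppose $M\ge C_02^m$ and $a:=\gamma f-\mu_m-2\ge1$. Then the algorithm of Section III gives $\|\nabla\theta\|_\infty\le f$ and
$$\frac1N\,\mathbb E\|\xi-\zeta-B\theta\|_1\lesssim ae^{-a}\,2^{-m}.$$

If the capacity is below this level by a constant, the heavily loaded lines are too widely spread to be relieved cheaply.

**Proposition 2:** If $C_0$ is taken large enough, there is a constant $C_1$ with the following property. Whenever $M\ge C_02^m$ and $\mu_m\ge\gamma f+C_1$, every rule has $V(\theta)\ge2^{-m}$.

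The two conditions meet at $2^m\asymp\Lambda$. Appendix IV deduces Theorems 1 and 2.

## V. Learning the uniform reserve

Given $n$ independent days of data, the empirical risk minimizer of [1] over constant reserves is
$$\widehat\Delta\in\operatorname*{argmin}_{\Delta\in\mathbb R}\ \frac1n\sum_{i=1}^nc(\widehat d_i+\Delta\mathbf 1,D_i).$$
It uses neither $\sigma$ nor $\Gamma$. The lower bound in Theorem 1 lets us measure its excess cost against the cost of uncertainty itself.

**Theorem 3:** Let $f\ge\sigma$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, we have $J(\widehat\Delta)\le(1+\epsilon)J^\star$, provided that
$$n\ \ge\ \frac{C\log(2/\delta)}{\epsilon^2\,(1+N/\Lambda^2)} .$$

In this bound, each area of $\Lambda^2$ buses contributes one sample per day. A single day suffices once $N\ge C\Lambda^2\epsilon^{-2}\log(2/\delta)$.

## VI. Concluding remarks

We have determined the order of the optimal integration cost on a square grid, for every grid size and every capacity $f\ge\sigma$. This also gives the order of the optimal reserve and a relative guarantee for learning it.

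The lower bound on the reserve is proved only for $\beta\ge K\alpha$. Some condition is necessary, since $J$ is even when $\beta=2\alpha$, and zero reserve is then optimal. We do not know whether $\beta>2\alpha$ suffices. The constants multiplying $\kappa$ are not identified. Non-Gaussian errors and irregular networks are natural directions for further work.

## Appendix I. Proofs of Lemmas 1 and 2

*1) Lemma 1:* Write $\int$ for the average over $p\in[-\pi,\pi]^2$. The Fourier symbol of $B$ is $\lambda=4-2\cos p_1-2\cos p_2$. It satisfies $\lambda\asymp|p|^2$ and $\lambda=|p|^2+O(|p|^4)$. By A2, $\widehat\Gamma\ge0$ and $\widehat\Gamma=1+O(|p|^2)$.

Set $\lambda=8\sin^2\omega$, and define for $k\ge0$
$$P_k=\frac{\sin^2(2^k\omega)}{4^k\sin^2\omega},\qquad \Pi_k=3P_k^2-2P_k^3,\qquad Q_k=\frac{\Pi_k-\Pi_{k+1}}{\lambda^2}.$$
Here $P_k$ is a polynomial in $\lambda$ of degree $2^k-1$, with $P_0=1$ and $P_{k+1}=P_k\cos^2(2^k\omega)$. Hence $P_k\le\min\{1,8/(4^k\lambda)\}$ and $1-P_k\le4^k\lambda$.

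The map $z\mapsto3z^2-2z^3$ is strictly increasing on $[0,1]$, and $1-\Pi_k=(1-P_k)^2(1+2P_k)$. It follows that $Q_k$ is a polynomial of degree less than $6\cdot2^k$, and
$$\Pi_k\lesssim(1+4^k\lambda)^{-2},\qquad 1-\Pi_k\lesssim(4^k\lambda)^2,\qquad 0\le Q_k\lesssim16^k(1+4^k\lambda)^{-4}.$$
In particular,
$$\int\Pi_k\lesssim4^{-k},\qquad \int|p|^sQ_k\lesssim2^{k(2-s)}\quad(0\le s\le5).\tag{6}$$

Give $\zeta$ the covariance symbol $\widehat\Gamma\Pi_m$, and give $\eta_j$ the symbol $\widehat\Gamma Q_{m-j}$. The decomposition holds because
$$\Pi_m+\lambda^2\sum_{k<m}Q_k=1.\tag{7}$$
The symbols are trigonometric polynomials of degree $O(2^m)$ and $O(r_j)$ respectively, which gives part 2. For $M\ge C_02^m$, the variances on the torus therefore equal the corresponding integrals, and (6) gives part 1.

By quarter-turn symmetry, with $k=m-j$,
$$\operatorname{Var}\nabla_i\eta_j(x)=\frac12\int\widehat\Gamma\,\frac{\Pi_k-\Pi_{k+1}}{\lambda}.$$
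This is bounded above by (6). For a lower bound, restrict to $\epsilon_0\le4^k\lambda\le2\epsilon_0$ for a small fixed $\epsilon_0$. This region has area $\asymp4^{-k}$. On it, $\widehat\Gamma\ge1/2$ and $P_k-P_{k+1}=4^k\lambda P_k^2/8\gtrsim1$, so the integrand is $\gtrsim4^k$.

Finally, $\widehat\Gamma(1-\Pi_k)/\lambda$ is $O(4^k)$ for $|p|\le2^{-k}$, and equals $|p|^{-2}+O(1+16^{-k}|p|^{-6})$ elsewhere. Its average is $k\log2/(2\pi)+O(1)$. Telescoping and multiplying by $\gamma^2/2=4\pi$ gives $t_j=2j\log2+O(1)$. ∎

*2) Lemma 2:* Let $L=R'r_j$ for a large integer constant $R'$. Let $\phi$ be the uniform probability on $\{-L,\dots,L\}^2$, and let $A'$ be the $3L$-neighborhood of $A$. Put
$$w=\phi*\phi*1_{A'},\qquad \chi=1-w^2 .$$
Then $w=1$ on $A$, and $w=0$ beyond distance $6L$. Since $\|\nabla_i\phi\|_1\le1/L$, differences of $w$ of order $s\le2$ are at most $L^{-s}$ in absolute value. This gives all the claims except the variance bound.

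For neighbors $x,y$, let $\bar w=\max\{w(x),w(y)\}$. Stationarity of $\eta=\eta_j$ gives
$$\begin{aligned}\operatorname{Var}\big(\chi(x)\eta(x)-\chi(y)\eta(y)\big)&=(\chi(x)-\chi(y))^2\operatorname{Var}\eta(x)+\chi(x)\chi(y)\operatorname{Var}(\eta(x)-\eta(y))\\&\le4\bar w^2L^{-2}\operatorname{Var}\eta(x)+(1-\bar w^2)\operatorname{Var}(\eta(x)-\eta(y)).\end{aligned}$$
By Lemma 1, $\operatorname{Var}\eta(x)\lesssim r_j^2$ and $\operatorname{Var}(\eta(x)-\eta(y))\gtrsim1$. For large $R'$, the right side is thus at most $\operatorname{Var}(\eta(x)-\eta(y))$. ∎

## Appendix II. Proof of Proposition 1

We use a theorem of Uchiyama [13], restated in [14, Theorem 1]. Let $W$ be a standard Brownian motion. If $\phi$ is positive, increasing, concave and $C^1$ on $[0,\infty)$, with $\int_1^\infty\phi(u)u^{-3/2}du<\infty$, then $\mathbb P(W\le\phi\text{ on }[0,s])$ has order $s^{-1/2}$ as $s\to\infty$. Taking $\phi(u)=7(1+u)^{1/4}$ and using Brownian scaling gives
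$$\mathbb P\big(W(u)\le y+6u^{1/4}\text{ for all }u\le s\big)\lesssim y/\sqrt s,\qquad y\ge1.\tag{8}$$

*1) A single line:* We first show that a flow is rarely near the barrier.

**Lemma 3:** A continuous martingale satisfying (5) obeys
$$\mathbb E\,e^{2(Z(t)-b(t))}\lesssim ae^{-a}\,e^{-t/2+\ell(t)}(1+t)^{-3/2},\qquad 0\le t\le T.$$

*Proof:* By the Dambis–Dubins–Schwarz theorem, $Z(t)=W(\langle Z\rangle_t)$ for a Brownian motion $W$. Fix $t$, and split according to the value $k$ of $\lceil t-\langle Z\rangle_t\rceil$.

The only possible value $k\ge t$ is $\lceil t\rceil$. It forces $\langle Z\rangle_t\le1$, so it contributes $O(e^{-2b(t)})$. This is within the claimed bound, because $e^{-2b(t)}\le e^{-b(t)}=e^{-a-t+\ell(t)}$.

For $k<t$, put $s=t-k$, so that $s\le\langle Z\rangle_t\le s+1$. The lag $t'-\langle Z\rangle_{t'}$ is nondecreasing in $t'$, and $b$ is increasing. Hence the event
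$$\mathcal A_k=\{W(u)\le b(u+k)\text{ for all }u\le s\}$$
occurs. The variable $\exp(2\sup_{u\le1}(W(s+u)-W(s)))$ has finite mean and is independent of $W$ on $[0,s]$. With $Y=b(t)-W(s)$, the contribution of $k$ is therefore at most $C\,\mathbb E[e^{-2Y};\mathcal A_k]$.

Let $\widetilde{\mathbb P}$ have density $e^{W(s)-s/2}$. Under it, $\widetilde W(u)=W(u)-u$ is a Brownian motion on $[0,s]$, and
$$\mathbb E[e^{-2Y};\mathcal A_k]=e^{-a-t/2+\ell(t)-k/2}\ \widetilde{\mathbb E}[e^{-Y};\mathcal A_k].\tag{9}$$
For $y\ge1$, the event $\mathcal A_k\cap\{Y\le y\}$ has three consequences:

- $\widetilde W(u)\le a+k$ for $u\le s/3$;
- $\widetilde W(s-u)-\widetilde W(s)\le y+\ell(t)-\ell(t-u)\le y+6u^{1/4}$ for $u\le s/3$;
- $\widetilde W(s)$ lies in a fixed interval of length $y$.

The first two concern independent increments and are bounded by (8). Given those increments, the increment over the middle third bounds the probability of the last by $Cy/\sqrt s$. Thus
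$$\widetilde{\mathbb P}(\mathcal A_k,\ Y\le y)\lesssim(a+k)\,y^2(1+s)^{-3/2}.$$
Since $Y\ge0$ on $\mathcal A_k$ and $1+t\le(1+k)(1+s)$, we obtain
$$\widetilde{\mathbb E}[e^{-Y};\mathcal A_k]\lesssim a(1+k)^{5/2}(1+t)^{-3/2}.$$
Summing (9) over $k$ proves the lemma. ∎

Put $\pi_j=\mathbb E\,e^{2(Z(t_j)-b(t_j))}$. We have $e^{t_j/2}\asymp2^j$, and the gaps between the $t_j$ are bounded below. Lemma 3 therefore gives
$$\sum_{j=0}^m2^j\pi_j\lesssim ae^{-a}\sum_{j=0}^m\Big(\frac1{1+t_j}+\frac1{T+2-t_j}\Big)^{3/2}\lesssim ae^{-a}.\tag{10}$$

*2) A neighborhood of lines:* Fix a bus $x$. Let $H_j$ be the event that some line $(y,y+e_i)$ with $|y-x|\le Rr_j+2$ is locked in stage $j$. We claim that
$$\sum_{j=1}^m2^j\,\mathbb P(H_j)\lesssim ae^{-a}.\tag{11}$$
By a union bound, we may treat one direction $i$ and one sign. Write $Z(t,y)=\pm\nabla_i\vartheta(t,y)$, let $\pi_j$ refer to $Z(\cdot,x)$, and take maxima over $|y-x|\le Rr_j+2$. A line locked with this sign has $Z(t_j,y)\ge b(t_{j-1})\ge b(t_j)-C$. So
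$$\mathbb P(H_j)\lesssim\mathbb E\max_ye^{2(Z(t_j,y)-b(t_j))}.$$

For $1\le l\le j$, set
$$I_l(y)=Z(t_l,y)-Z(t_{l-1},y),\qquad O_l=2^{(j-l)/2}\max_y|I_l(y)-I_l(x)|.$$
By Lemmas 1 and 2 and the product rule, second differences of $\chi\eta_l$ have variance $\lesssim r_l^{-2}$ for every cutoff $\chi$ used in stage $l$. Hence $I_l(y)-I_l(y')$ is a martingale increment with quadratic variation $\lesssim|y-y'|^2/r_l^2$. Given $\mathcal F_{t_{l-1}}$, it is sub-Gaussian with that variance parameter.

In the metric $|y-y'|/r_l$, the neighborhood has diameter and entropy integral $O(2^{l-j})$. Dudley's tail bound [15, Theorem 8.1.6] gives
$$\mathbb P(O_l>u\mid\mathcal F_{t_{l-1}})\lesssim\exp(-2^{j-l}u^2/C).\tag{12}$$
Since $\sum_{k\ge0}2^{-k/2}<4$,
$$\max_ye^{2Z(t_j,y)}\le e^{2Z(t_j,x)}\Big(e^8+\sum_{l=1}^je^{8O_l}1\{O_l>1\}\Big).$$
In the $l$th term, condition on $\mathcal F_{t_{l-1}}$ and apply the Cauchy–Schwarz inequality. Use (12) together with
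$$\mathbb E\big[e^{4(Z(t_j,x)-Z(t_{l-1},x))}\mid\mathcal F_{t_{l-1}}\big]\le e^{8(t_j-t_{l-1})}.$$
As $b$ is increasing, this yields
$$\mathbb P(H_j)\lesssim\pi_j+\sum_{l=1}^j\exp\big(C(j-l)-2^{j-l}/C\big)\,\pi_{l-1}\lesssim\sum_{l=0}^j4^{l-j}\pi_l .$$
Multiplying by $2^j$, summing and applying (10) proves (11).

*3) The cost:* We have $b(T)\le a+\mu_m+2=\gamma f$, so $\theta$ is feasible. By (3) and (4),
$$\xi-\zeta-B\theta=\gamma^{-1}\sum_{j=1}^mB\int_{t_{j-1}}^{t_j}(1-\chi_t)\,d\Theta(t).$$
At bus $x$, the $j$th term has zero quadratic variation outside $H_j$. On $H_j$ its quadratic variation is $\lesssim r_j^{-2}$, again by the product rule. The Burkholder–Davis–Gundy inequality bounds its expected absolute value by $Cr_j^{-1}\mathbb P(H_j)=C2^{j-m}\mathbb P(H_j)$. Now (11) completes the proof. ∎

## Appendix III. Proof of Proposition 2

Let $F(t,x)=\nabla_1\Theta(t,x)$ be the uncontrolled flow. Taking $C_1$ large ensures $T\ge1$.

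Call a square $S\subset\mathbb Z^2$ of $2^m\times2^m$ buses *positive* if some probability measure $\nu$ on $\{x\in S:F(T,x)\ge\mu_m\}$ satisfies
$$\sum_x\frac{\nu(x)}{1+|x-y|}\le C_2\,2^{-m}\qquad\text{for all }y\in\mathbb Z^2.\tag{13}$$
Define *negative* squares in the same way using $-F$. Condition (13) will limit how much an injection at any single bus can relieve the heavily loaded lines.

**Lemma 4:** For a suitable constant $C_2$, a square is positive with probability $\gtrsim1$. By symmetry, the same holds for negative squares.

*Proof:* Let $v=\mu_m/T\in[2/5,1]$. Expanding $v^2$, and using convexity of $s\mapsto T^{s/T}$, gives for $0\le s\le T$
$$e^{-v^2s/2}\asymp e^{-s/2}\,T^{3s/(2T)}\le e^{-s/2}(1+s)^{3/2}.\tag{14}$$
Set $Y_x(t)=1+vt-F(t,x)$, a Brownian motion with drift $v$, and
$$E_x=\{Y_x>0\text{ on }[0,T],\ Y_x(T)\le1\}.$$
On $E_x$ we have $F(T,x)\ge\mu_m$. The transition density of $Y_x$ killed at zero is $e^{v(w'-w)-v^2s/2}p_s(w,w')$, where
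$$p_s(w,w')=\frac{e^{-(w-w')^2/(2s)}}{\sqrt{2\pi s}}\big(1-e^{-2ww'/s}\big)\le ww's^{-3/2}.$$
It follows that
$$\mathbb P(E_x)\gtrsim e^{-v^2T/2}\,T^{-3/2}\asymp2^{-m}.\tag{15}$$

Let $s=T-t$. The conditional probability $\mathbb P(E_x\mid\mathcal F_t)$ is zero if $Y_x$ has hit zero by time $t$. Otherwise,
$$\mathbb P(E_x\mid\mathcal F_t)\lesssim(1+Y_x(t))\,e^{-vY_x(t)}\,e^{-v^2s/2}(1+s)^{-3/2}.$$
For $s\le1$ this uses only that $p_s$ has mass at most one. Square the bound, integrate against the killed density at time $t$, and apply (14):
$$\begin{aligned}\mathbb E\big[\mathbb P(E_x\mid\mathcal F_t)^2\big]&\lesssim e^{-v^2T/2}\,e^{-v^2s/2}(1+s)^{-3}(1+t)^{-3/2}\\&\lesssim2^{-m}e^{-s/2}\Big(\frac T{(1+t)(1+s)}\Big)^{3/2}.\end{aligned}\tag{16}$$

For $x,y\in S$, let $j$ be the largest index in $\{1,\dots,m\}$ with $|x-y|\le\rho r_j$. By Lemma 1, $E_x$ and $E_y$ are independent given $\mathcal F_{t_j}$. The Cauchy–Schwarz inequality and stationarity give
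$$\mathbb P(E_x\cap E_y)\le\mathbb E\big[\mathbb P(E_x\mid\mathcal F_{t_j})^2\big].$$
For fixed $x$ and $j$, the sum of $(1+|x-y|)^{-1}$ over the corresponding $y$ is $\lesssim r_j\asymp e^{(T-t_j)/2}$.

Let $A=\{x\in S:E_x\text{ occurs}\}$ and $\mathcal E=\sum_{x,y\in A}(1+|x-y|)^{-1}$. Then (15) and (16) give
$$\mathbb E|A|\gtrsim2^m,\qquad \mathbb E\,\mathcal E\lesssim2^m\sum_{j=1}^m\Big(\frac1{1+t_j}+\frac1{1+T-t_j}\Big)^{3/2}\lesssim2^m .$$
Also $|A|^2\lesssim2^m\mathcal E$. By the Paley–Zygmund and Markov inequalities, with probability $\gtrsim1$ we have both $|A|\gtrsim2^m$ and $\mathcal E\lesssim2^m$.

On this event, let $A'$ be the set of $y\in A$ with $\sum_{x\in A}(1+|x-y|)^{-1}\le2\mathcal E/|A|$. It contains at least half of $A$. The uniform measure $\nu$ on $A'$ thus satisfies (13) for $y\in A'$. For any other $y$, a nearest point $y'\in A'$ has $|x-y'|\le2|x-y|$ for all $x\in A'$. So (13) holds everywhere after doubling the constant. ∎

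We now fix a rule $\theta$ and put
$$\psi=\Theta(T)-\gamma\theta,\qquad q=|B\psi|+\gamma\big(|\nabla_1\theta|-f\big)_+ .$$
By (3) and Lemma 1,
$$\frac1N\,\mathbb E\|q\|_1\lesssim V(\theta)+2^{-m}.\tag{17}$$
For either sign,
$$\pm F(T,x)\ge\mu_m\quad\Longrightarrow\quad\pm\nabla_1\psi(x)+q(x)\ge\mu_m-\gamma f.\tag{18}$$

*1) Near and far injections:* Let $G_k$ be the kernel on $\mathbb Z^2$ with symbol $\lambda Q_k$. It is supported in $|x|\le C2^k$. By (6), its first differences are $O(2^{-k})$ and its third differences are $O(8^{-k})$. Since $\psi$ is periodic and $\Pi_k\to0$ for $\lambda>0$, identity (7) gives
$$\nabla_1\psi=\underbrace{\sum_{k<m}\nabla_1G_k*B\psi}_{h_{\rm near}}+\underbrace{\sum_{k\ge m}\nabla_1G_k*B\psi}_{h_{\rm far}} .$$

Fix a bus $z$, and place two squares of side $2^m$ in each of the four quadrants around it. For large $C_0$, we can keep all eight squares within distance $C2^m$ of $z$ and at mutual torus distance greater than $\rho2^m$. For a sufficiently large constant $C_3$, define
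$$\Sigma_z=\sum_{k\ge m}4^m8^{-k}\sum_{y\in\mathbb Z^2:\ |y-z|\le C_32^k}q(y).$$
The kernel bounds give
$$|h_{\rm near}(x)|+q(x)\lesssim\sum_{|y-x|\le C2^m}\frac{q(y)}{1+|x-y|}.$$
Hence any measure $\nu$ on one of the squares that satisfies (13) has
$$\sum_x\nu(x)\big(|h_{\rm near}(x)|+q(x)\big)\lesssim\Sigma_z .\tag{19}$$
On a box centered at $z$ and containing the squares, the second differences of $h_{\rm far}$ are $O(4^{-m}\Sigma_z)$. So there are $h_0\in\mathbb R$ and $h_1\in\mathbb R^2$ such that, on all the squares,
$$\big|h_{\rm far}(x)-h_0-h_1\cdot(x-z)\big|\lesssim\Sigma_z.\tag{20}$$

*2) Removing the affine part:* Consider the event that, in every quadrant, the first square is positive and the second is negative. The eight conditions are independent by Lemma 1, so the event has probability $\gtrsim1$ by Lemma 4.

On this event, suppose $h_0\le0$. Choose a quadrant on which $h_1\cdot(x-z)\le0$, and average (18) with respect to the measure $\nu$ of its positive square. By (19) and (20),
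$$\mu_m-\gamma f\lesssim\Sigma_z .$$
If $h_0>0$, the same bound follows from the negative square of a quadrant on which $h_1\cdot(x-z)\ge0$.

Thus $C_1\lesssim\mathbb E\Sigma_z$ for every $z$, with a constant independent of $C_1$. The average of $\Sigma_z$ over $z\in\mathbb T$ is $\lesssim2^m\|q\|_1/N$. By (17),
$$C_1\lesssim2^mV(\theta)+1 .$$
Choosing $C_1$ large proves the proposition. ∎

## Appendix IV. Proofs of Theorems 1 and 2

Let $m^\star=\log_2\Lambda\ge1$. Then $2m^\star\log2=\gamma f+\frac32\log f$ and $m^\star\asymp f$. By Lemma 1, $\mu_m=2m\log2-\frac32\log m+O(1)$. Therefore
$$\mu_m-\gamma f=2(m-m^\star)\log2+O\big(\log(2+|m-m^\star|)\big).\tag{21}$$

*1) Lower bound:* Since $\mathbf 1^\top B\theta=0$, every rule has $V(\theta)\ge\mathbb E|\mathbf 1^\top\xi|/N\gtrsim1/M$.

Take $m=\lceil m^\star\rceil+k$ with $k$ a large integer constant. If $M\ge C_02^m$, then (21) and Proposition 2 give $V(\theta)\gtrsim1/\Lambda$. Otherwise $1/M\gtrsim1/\Lambda$. In both cases,
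$$2U(0)\ge\inf_\theta V(\theta)\gtrsim\kappa .$$

*2) Upper bound:* For any sufficiently large integer $k$, take $m=\lfloor\log_2\min\{M,\Lambda\}\rfloor-k$. Then $2^{-m}\le2^{k+1}\kappa$. If $m\ge1$, we have $M\ge C_02^m$, and (21) gives $a\ge k$ because $2\log2>1$. Proposition 1 yields
$$U(\Delta)\le\mathbb E(\zeta(0)-\Delta)_++Ck(2/e)^k\kappa,\qquad \operatorname{Var}\zeta(0)\lesssim4^k\kappa^2.\tag{22}$$
If $m<1$, then (22) holds with $\theta=0$ and $\zeta=\xi$.

Fixing $k$ and setting $\Delta=0$ gives $U(0)\lesssim\kappa$. Hence $U(0)\asymp\inf_\theta V(\theta)\asymp\kappa$, which is the first claim of Theorem 2.

*3) Cost and reserve:* Write $u_0=U(0)$. We have $J^\star\le\beta u_0$. Since $J$ is $\beta$-Lipschitz, (2) gives
$$\beta u_0\le J^\star+\beta|\Delta^\star|\lesssim J^\star .$$
Thus $J^\star\asymp\kappa$, and $|\Delta^\star|\lesssim\kappa$ by (2).

In (22), first choose $k$ so that the second term is at most $u_0/8$. Then choose $K'\ge1$ so that the first term is at most $u_0/8$ at $\Delta=K'u_0$. Both choices depend only on $\Gamma$. The Lipschitz property also gives $U(u_0/2)\ge u_0/2$. If $\beta\ge4K'\alpha$, then
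$$J(K'u_0)\le\alpha K'u_0+\beta u_0/4\le\beta u_0/2<J(u_0/2).$$
By convexity, $\Delta^\star>u_0/2$. This proves Theorem 1 with $K=4K'$.

*4) Affine rules:* For bounded $f$ the claim follows from part 1), so let $f$ be large. The functional $V$ is convex. It is invariant under translations, quarter turns and the map $\theta(\xi)\mapsto-\theta(-\xi)$. By averaging, we may assume that the rule is a convolution, with symbol $\varphi$, that commutes with quarter turns.

Let $s^2$ be the variance of $(\xi-B\theta)(x)$, and let $\tau^2$ be the variance of a line flow. Writing $\operatorname{avg}$ for the average over the frequencies of the torus,
$$s^2=\operatorname{avg}\widehat\Gamma\,|1-\lambda\varphi|^2>0,\qquad 2\tau^2=\operatorname{avg}\widehat\Gamma\,\lambda|\varphi|^2 .$$
The Cauchy–Schwarz inequality gives $\lambda|\varphi|^2+s^{-2}|1-\lambda\varphi|^2\ge(\lambda+s^2)^{-1}$. Since $|\widehat\Gamma-1|\lesssim\lambda$,
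$$2\tau^2+1\ge\operatorname{avg}\frac1{\lambda+s^2}-C\ge\int\frac1{\lambda+s^2}-C\ge\frac1{2\pi}\log\frac1s-C .$$
The middle inequality holds because the kernel of $(B+s^2)^{-1}$ on the torus is the periodization of a nonnegative kernel on $\mathbb Z^2$.

Let $s_1=\sqrt f/\Lambda=f^{-1/4}e^{-\sqrt{2\pi}f}$. If $s\ge s_1$, the imbalance term gives $V(\theta)\gtrsim s_1$. Otherwise $\tau^2\ge\tau_1^2:=\frac1{4\pi}\log(1/s_1)-C$. Here $\tau_1^2\asymp f$, and
$$\frac{(f+1)^2}{2\tau_1^2}=\sqrt{2\pi}f-\frac14\log f+O(1).$$
The expected overload of a line is at least the probability that its flow exceeds $f+1$. Hence
$$V(\theta)\gtrsim\frac{\tau_1}f\exp\Big(-\frac{(f+1)^2}{2\tau_1^2}\Big)\gtrsim s_1 .$$
This proves Theorem 2. ∎

## Appendix V. Proof of Theorem 3

Choose $\Delta_-<\Delta^\star<\Delta_+$ with $J(\Delta_\pm)=(1+\epsilon)J^\star$, which is possible by (2). Let $\widehat J$ be the empirical objective divided by $N$. If $\widehat J(\Delta_\pm)>\widehat J(\Delta^\star)$ for both signs, convexity places $\widehat\Delta$ in $(\Delta_-,\Delta_+)$. On that interval $J\le(1+\epsilon)J^\star$.

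The cost $c(u,d)$ is nondecreasing and $\beta$-Lipschitz in each coordinate of $d$. Hence $\widehat J(\Delta_\pm)-\widehat J(\Delta^\star)$ is a function of $(\xi_1,\dots,\xi_n)$ with Euclidean Lipschitz constant at most $\beta/\sqrt{nN}$. Its mean is $\epsilon J^\star$. The covariance of the errors has operator norm at most $\|\Gamma\|_1$. Gaussian concentration therefore bounds the probability of failure by
$$2\exp\Big(-\frac{nN\epsilon^2(J^\star)^2}{2\beta^2\|\Gamma\|_1}\Big).$$
By Theorem 1, $N(J^\star)^2\gtrsim1+N/\Lambda^2$, which completes the proof. ∎
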